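# Sharp iteration complexity of a corrected hybrid splitting method for smoothing Tikhonov regularization under a smoothness or a null-space condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Peng, and Yang proposed a three-block hybrid splitting method for smoothing Tikhonov regularization and stated its global convergence, without a rate. We keep their predictor, repair the correction step, and determine the worst-case complexity of the resulting method. The step size may be adaptive, and the penalty parameters may vary arbitrarily in a fixed compact subinterval of $(0,\infty)$. We assume that a saddle point exists and that the first two blocks either are smooth or satisfy a quantitative form of the usual null-space condition, with a constant $\kappa\ge1$. Then the decrease of the squared distance to a solution in one iteration controls the sum of all later squared residuals. Consequently, from initial distance at most $R$, a KKT residual at most $\varepsilon$ is reached within
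$$O\Big(\frac R\varepsilon+\kappa\log\Big(1+\frac{R^2}{\kappa\varepsilon^2}\Big)\Big)$$
iterations, in place of the $O(R^2/\varepsilon^2)$ bound known for projection-type splitting methods. When $R/\varepsilon$ exceeds a constant, this order is attained on $\ell_1$-regularized least squares problems, for every admissible choice of penalties and steps. The implied constants depend only on the penalty interval and the relaxation factor.

**Keywords:** Tikhonov regularization; hybrid splitting method; Fejér monotonicity; iteration complexity; proximal point algorithm

## 1 Introduction

This paper concerns the smoothing Tikhonov regularization problem
$$\min_{x\in\mathcal X}\ \tfrac12\|Ax-b\|^2+\tfrac\delta2\|\Delta x\|^2+\eta\|x\|_p^p. \tag{1.1}$$
Here $\mathcal X\subset\mathbb R^n$ is nonempty, closed and convex, $\delta,\eta\ge0$, and $p\ge1$. The matrix $\Delta\in\mathbb R^{(n-2)\times n}$ is given by $(\Delta x)_i=n^2(x_i-2x_{i+1}+x_{i+2})$. Such problems arise when ill-posed integral equations are discretized.

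With one variable for each term, (1.1) becomes an instance of
$$\min\{f(x)+g(y)+h(z):\ x-y=0,\ y-z=0\}, \tag{1.2}$$
where $f,g,h$ are closed proper convex functions. In [1] the indicator of $\mathcal X$ is added to all three terms. Adding it to $h$ alone gives an equivalent problem.

For $w=(x,y,\lambda,z,\mu)$, the Lagrangian and the KKT operator of (1.2) are
$$\mathcal L(w)=f(x)+g(y)+h(z)-\langle\lambda,x-y\rangle-\langle\mu,y-z\rangle,$$
$$T(w)=\big(\partial f(x)-\lambda,\ \ \partial g(y)+\lambda-\mu,\ \ x-y,\ \ \partial h(z)+\mu,\ \ y-z\big).$$
The operator $T$ is a subdifferential plus a skew linear map, so it is maximal monotone [2]. We assume throughout that $\mathcal W^*=T^{-1}(0)$ is nonempty. For (1.1) this just means that a minimizer exists. We write $F=f+g+h$ and $F^*=\min F$, so that $\mathcal L=F^*$ on $\mathcal W^*$.

Our rates require one of the following two conditions, in which $\kappa\ge1$.

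- $(\mathrm A_\kappa)$ The functions $f$ and $g$ are differentiable on $\mathbb R^n$ with $\kappa$-Lipschitz gradients.
- $(\mathrm B_\kappa)$ The functions $f-\frac12\|A\cdot\|^2$ and $g-\frac\delta2\|\Delta\cdot\|^2$ are convex, and
$$\|y\|^2\le2\kappa\big(\|Ax\|^2+\delta\|\Delta y\|^2+\|x-y\|^2\big)\quad\text{for all }x,y\in\mathbb R^n.$$

Every problem (1.1) satisfies $(\mathrm A_\kappa)$ with $\kappa=\max\{1,\|A\|^2,\delta\|\Delta\|^2\}$, provided that $\mathcal X=\mathbb R^n$ or that the constraint is placed in $h$ alone. This constant does not involve the small singular values of $A$.

Condition $(\mathrm B_\kappa)$ allows any $\mathcal X$ in all three blocks. The usual null-space condition says that $\|Ay\|^2+\delta\|\Delta y\|^2\ge\sigma\|y\|^2$ for some $\sigma>0$. Since $\|Ay\|^2\le2\|Ax\|^2+2\|A\|^2\|x-y\|^2$, it implies $(\mathrm B_\kappa)$ with $\kappa=\max\{1,(1+\|A\|^2)/\sigma\}$. This constant does not involve $\|\Delta\|$, which grows like $n^2$.

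The direct three-block extension of the alternating direction method of multipliers (ADMM) may diverge on general separable problems [3]. One remedy is to follow a splitting sweep by a correction, as in He [4] and Peng and Wu [5]. The hybrid splitting method (HSM) of Zeng, Peng, and Yang [1] is of this kind. Their main result, Theorem 3.2 of [1], is a Fejér inequality of the form
$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-c\|w^k-\tilde w^k\|_G^2, \tag{1.3}$$
where $\tilde w^k$ is the predictor. They deduce convergence for eventually constant penalties. The correction printed in [1] needs a repair; see Remark 2.1.

Once repaired, the HSM belongs to the same family as the projection-proximal method of Solodov and Svaiter [6] and projective splitting [7]. For this family the known pointwise complexity is $O(\varepsilon^{-2})$ [8, 9]. Johnstone and Eckstein [10] proved an ergodic $O(1/k)$ objective rate for projective splitting, and linear convergence when strong monotonicity and cocoercivity hold together. Error bounds also give linear rates for splitting methods [11, 12], with data-dependent constants.

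Pointwise complexity $O(\varepsilon^{-1})$, up to logarithms, can be obtained by changing the iteration through regularization [13] or anchoring [14]. For classical ADMM on general convex problems, the worst-case residual is of order $k^{-1/2}$ [15]. The closest result to ours is due to Davis and Yin [16, Theorems 3.2 and 3.3]. They obtained $o(1/k)$ rates for the objective and the residual of two-block Douglas-Rachford splitting, with one $L$-smooth term and a fixed step below about $1.247/L$. See [17] for recent sharp objective bounds for that method. Their residual estimate uses the monotonicity of the residuals of a fixed nonexpansive iteration. That tool is not available for adaptive steps or varying penalties.

Under $(\mathrm A_\kappa)$ or $(\mathrm B_\kappa)$, we show that the repaired HSM satisfies, in place of (1.3),
$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\frac c\kappa\sum_{j=k}^\infty\|w^j-\tilde w^j\|^2 .$$
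No relation between $\kappa$ and the penalties is imposed, and the penalties need not converge. We obtain the complexity stated in the abstract and a matching lower bound. We also obtain last-iterate $o(1/k)$ rates, for the objective under $(\mathrm A_\kappa)$ and for the squared energy error under $(\mathrm B_\kappa)$. The main device is a comparison of the HSM with an exact proximal point sequence, restarted at every iteration.

Section 2 describes the method. Section 3 proves convergence and the upper bounds. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 The hybrid splitting method

Fix $\tau\ge1$ and $\gamma\in(0,2)$, and put $c_0=1/(24\tau^3)$. Below, $C,C_1,C_2,\dots$ denote positive constants that depend only on $\tau$ and $\gamma$. The value of $C$ may change from line to line.

**Algorithm 2.1** (HSM) Given $w^k=(x^k,y^k,\lambda^k,z^k,\mu^k)\in\mathbb R^{5n}$, choose any $\beta_k,\rho_k\in[1/\tau,\tau]$.

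S1. Compute $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k,\tilde z^k,\tilde\mu^k)$ from
$$\begin{aligned}
\tilde x^k&=\arg\min_x\Big\{f(x)-\langle\lambda^k,x\rangle+\tfrac{\beta_k}2\|x-y^k\|^2\Big\},\\
\tilde y^k&=\arg\min_y\Big\{g(y)+\langle\lambda^k-\mu^k,y\rangle+\tfrac{\beta_k}2\|x^k-y\|^2+\tfrac{\rho_k}2\|y-z^k\|^2\Big\},\\
\tilde\lambda^k&=\lambda^k-\beta_k(\tilde x^k-\tilde y^k),\\
\tilde z^k&=\arg\min_z\Big\{h(z)+\langle\mu^k,z\rangle+\tfrac{\rho_k}2\|\tilde y^k-z\|^2\Big\},\\
\tilde\mu^k&=\mu^k-\rho_k(\tilde y^k-\tilde z^k).
\end{aligned}$$

S2. With $v=(v_x,v_y,v_\lambda,v_z,v_\mu)=w^k-\tilde w^k$, set
$$d^k=\big(\beta_kv_x,\ (\beta_k+\rho_k)v_y,\ v_\lambda/\beta_k,\ \rho_k(v_z-v_y),\ v_\mu/\rho_k\big), \tag{2.1}$$
$$\hat w^k=\big(\tilde x^k,\ \tilde y^k,\ \lambda^k-\beta_k(x^k-y^k),\ \tilde z^k,\ \mu^k-\rho_k(y^k-z^k)\big),$$
and $r_k=\|d^k\|$. If $r_k\le\varepsilon$, return $\hat w^k$.

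S3. Put $\varphi_k=\langle d^k,w^k-\hat w^k\rangle$ and $\alpha_k^*=\varphi_k/r_k^2$. Choose $\alpha_k\in[\gamma c_0,\gamma\alpha_k^*]$ and set
$$w^{k+1}=w^k-\alpha_kd^k .$$

Lemma 3.1 shows that $\alpha_k^*\ge c_0$. Thus both the adaptive step $\gamma\alpha_k^*$ and the constant step $\gamma c_0$ are admissible. It also shows that $d^k\in T(\hat w^k)$, so $r_k$ is a KKT residual.

In the analysis we let the iteration continue indefinitely, with $\alpha_k^*=c_0$ if $r_k=0$. We write
$$N(\varepsilon)=\min\{k:r_k\le\varepsilon\},\qquad S_k=\sum_{j\ge k}r_j^2,$$
and $R>0$ denotes any upper bound for $\operatorname{dist}(w^0,\mathcal W^*)$.

**Remark 2.1** Step S1 is exactly the predictor of [1]. The correction differs because (1.3) fails for the matrices $M$ and $G$ printed in [1, (2.9)].

To see this, take $f=g=h=0$ and $\beta_0=\rho_0=1$, and let all blocks be multiples of one unit vector. For $w^0=(1,0,0,0,0)$ we get $w^0-\tilde w^0=(1,-\frac12,-\frac12,-\frac12,0)$. The printed direction is then $d=(1,-\frac34,-\frac34,-\frac12,0)$, and $G=\operatorname{diag}(\frac12,\frac34,1,\frac14,1)$. Every $w^*=(s,s,0,s,0)$ is a solution, and $\langle Gd,w^*\rangle=-3s/16$. Hence, for any positive step, $\|w^1-w^*\|_G^2-\|w^0-w^*\|_G^2\to+\infty$ as $s\to-\infty$.

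Step S3 is the standard projection correction [4–6] for this predictor. We claim no novelty for its design.

## 3 The convergence

The first two lemmas follow the usual analysis of projection methods. The first three need neither $(\mathrm A_\kappa)$ nor $(\mathrm B_\kappa)$.

**Lemma 3.1** *Let $K=1/(\gamma(2-\gamma)c_0^2)$. For every $k$ we have $\varphi_k\ge c_0r_k^2$ and*
$$d^k\in T(\hat w^k),\qquad \|w^k-\hat w^k\|\le Kr_k,\qquad K^{-1}\le\alpha_k\le K, \tag{3.1}$$
$$2\alpha_k\varphi_k-\alpha_k^2r_k^2\ge r_k^2/K. \tag{3.2}$$
*Moreover,*
$$r_k^2/(6\tau^2)\le\|w^k-\tilde w^k\|^2\le2\tau^2r_k^2. \tag{3.3}$$

*Proof* We drop the index $k$. The optimality conditions in S1 are
$$\lambda-\beta(\tilde x-y)\in\partial f(\tilde x),\qquad \mu-\lambda+\beta(x-\tilde y)-\rho(\tilde y-z)\in\partial g(\tilde y),\qquad -\mu+\rho(\tilde y-\tilde z)\in\partial h(\tilde z).$$
Let $\hat\lambda,\hat\mu$ be the multiplier blocks of $\hat w$. Adding $-\hat\lambda$, $\hat\lambda-\hat\mu$ and $\hat\mu$ to these three subgradients gives $\beta v_x$, $(\beta+\rho)v_y$ and $\rho(v_z-v_y)$. Also $\tilde x-\tilde y=v_\lambda/\beta$ and $\tilde y-\tilde z=v_\mu/\rho$. Thus $d\in T(\hat w)$.

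Next,
$$w-\hat w=v+\big(0,\,0,\,\beta(v_x-v_y),\,0,\,\rho(v_y-v_z)\big). \tag{3.4}$$
Therefore
$$\begin{aligned}\varphi={}&\beta(\|v_x\|^2+\|v_y\|^2)+\tfrac1\beta\|v_\lambda\|^2+\langle v_\lambda,v_x-v_y\rangle\\
&+\tfrac\rho2\big(\|v_y\|^2+\|v_z\|^2+\|v_y-v_z\|^2\big)+\tfrac1\rho\|v_\mu\|^2+\langle v_\mu,v_y-v_z\rangle .\end{aligned}$$
The cross terms satisfy
$$|\langle v_\lambda,v_x-v_y\rangle|\le\tfrac3{4\beta}\|v_\lambda\|^2+\tfrac{2\beta}3(\|v_x\|^2+\|v_y\|^2),$$
$$|\langle v_\mu,v_y-v_z\rangle|\le\tfrac1{2\rho}\|v_\mu\|^2+\tfrac\rho2\|v_y-v_z\|^2 .$$
Hence $\varphi\ge\|v\|^2/(4\tau)$. Formula (2.1) gives $r^2\le6\tau^2\|v\|^2$, and solving it for $v$ gives $\|v\|^2\le2\tau^2r^2$. This proves (3.3) and $\varphi\ge c_0r^2$.

The last vector in (3.4) has squared norm at most $2\|d_x\|^2+2\|d_y\|^2+\|d_z\|^2\le2r^2$. Thus $\|w-\hat w\|\le3\tau r$, and so $\gamma c_0\le\alpha\le6\tau$. This proves (3.1). Finally,
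$$2\alpha\varphi-\alpha^2r^2\ge(2-\gamma)\alpha\varphi\ge r^2/K.\qquad\square$$

**Lemma 3.2** *Let $w^*\in\mathcal W^*$ and $m_k=\langle d^k,\hat w^k-w^*\rangle$. Then $0\le m_k\le r_k\|w^k-w^*\|$, and*
$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-(2m_k+r_k^2)/K. \tag{3.5}$$
*Consequently $S_0\le KR^2$ and $\operatorname{dist}(w^k,\mathcal W^*)\le R$. The sequences $\{w^k\}$, $\{\tilde w^k\}$, $\{\hat w^k\}$ converge to one point of $\mathcal W^*$.*

*Proof* Monotonicity gives $m_k\ge0$. Since $\langle d^k,w^k-w^*\rangle=m_k+\varphi_k$ and $\varphi_k\ge0$, the upper bound for $m_k$ follows. Expanding $\|w^k-\alpha_kd^k-w^*\|^2$ and using (3.1) and (3.2) gives (3.5).

Summation shows that $S_0\le KR^2$, so $r_k\to0$. The graph of $T$ is closed, so by (3.1) every cluster point of the bounded sequence $\{w^k\}$ lies in $\mathcal W^*$. Applying (3.5) to such a point shows that $\{w^k\}$ converges. The other two sequences have the same limit by (3.1) and (3.3). $\square$

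Comparing a perturbed proximal sequence with an exact one is a classical device when the errors are summable. Here the errors are only known to be of the size of the residuals, so we compare sums of squared residuals.

**Lemma 3.3** *Fix $j\ge0$ and a pair with $q^j\in T(p^j)$. For $k\ge j$ define*
$$p^{k+1}=(I+\alpha_kT)^{-1}p^k,\qquad q^{k+1}=(p^k-p^{k+1})/\alpha_k\in T(p^{k+1}),$$
*where $\alpha_k$ are the steps taken by the HSM. Then $\{p^k\}$ is bounded, $\sum_k\|q^k\|^2<\infty$, and*
$$0\le\langle q^k-q^{k+1},p^k-p^{k+1}\rangle+\|q^k-q^{k+1}\|^2\le K\big(\|q^k\|^2-\|q^{k+1}\|^2\big). \tag{3.6}$$
*Furthermore, for every $N\ge j$,*
$$\sum_{k=j}^{N-1}r_k^2\le2K\|w^j-p^j\|^2+4K^6\sum_{k=j+1}^N\|q^k\|^2. \tag{3.7}$$

*Proof* The resolvents exist by Minty's theorem [2]. Monotonicity gives
$$\|p^{k+1}-w^*\|^2\le\|p^k-w^*\|^2-\alpha_k^2\|q^{k+1}\|^2,$$
which proves the first two claims. Inequality (3.6) follows from monotonicity and the identity
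$$\|q^k\|^2-\|q^{k+1}\|^2=\|q^k-q^{k+1}\|^2+\tfrac2{\alpha_k}\langle q^k-q^{k+1},p^k-p^{k+1}\rangle .$$

Now write $\alpha=\alpha_k$, $d=d^k$, $q=q^{k+1}$ and $\hat v=w^k-\hat w^k$. We have
$$w^k-p^k=(\hat w^k-p^{k+1})+\hat v-\alpha q,\qquad \langle d-q,\hat w^k-p^{k+1}\rangle\ge0.$$
By (3.1) and (3.2),
$$\begin{aligned}\|w^{k+1}-p^{k+1}\|^2-\|w^k-p^k\|^2&\le-2\alpha\langle d-q,\hat v-\alpha q\rangle+\alpha^2\|d-q\|^2\\
&=-(2\alpha\varphi_k-\alpha^2r_k^2)+2\alpha\langle q,\hat v\rangle-\alpha^2\|q\|^2\\
&\le-r_k^2/K+2K^2\|q\|r_k\\
&\le-r_k^2/(2K)+2K^5\|q\|^2 .\end{aligned}$$
Summing over $k$ gives (3.7). $\square$

The next lemma shows that $T$ satisfies a subgradient inequality, up to an error that (3.6) controls.

**Lemma 3.4** *Let $d\in T(w)$ and $d'\in T(w')$. Then*
$$|\mathcal L(w')-\mathcal L(w)|\le(\|d\|+\|d'\|)\|w'-w\|. \tag{3.8}$$
*Suppose further that $(\mathrm A_\kappa)$ holds and put $\ell=\mathcal L-F^*$, or that $(\mathrm B_\kappa)$ holds and put $\ell=F^*-\mathcal L$. Then*
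$$\ell(w')-\ell(w)\ge\langle d,w'-w\rangle-\|d+d'\|\sqrt{12\kappa\big(\langle d'-d,w'-w\rangle+\|d'-d\|^2\big)} . \tag{3.9}$$

*Proof* Group the variables as $u=(x,y,z)$ and $\xi=(\lambda,\mu)$. A bar denotes a difference, for example $\bar u=u'-u$. The function $\mathcal L$ is convex in $u$ and affine in $\xi$. Passing from $(u,\xi)$ to $(u',\xi)$ and then to $(u',\xi')$, we get
$$\mathcal L(w')-\mathcal L(w)\ge\langle d_u,\bar u\rangle-\langle d'_\xi,\bar\xi\rangle=\langle d,\bar w\rangle-\langle d_\xi+d'_\xi,\bar\xi\rangle. \tag{3.10}$$
Exchanging the two points gives
$$\mathcal L(w)-\mathcal L(w')\ge-\langle d'_u,\bar u\rangle+\langle d_\xi,\bar\xi\rangle=\langle d,\bar w\rangle-\langle d_u+d'_u,\bar u\rangle. \tag{3.11}$$
These two inequalities imply (3.8).

Put $m=\langle\bar d,\bar w\rangle$. The skew part of $T$ does not contribute to $m$. Thus $m$ is the sum of the three nonnegative monotonicity products of $\partial f$, $\partial g$ and $\partial h$.

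Under $(\mathrm A_\kappa)$, the differences of the gradients of $f$ and $g$ are $\bar d_x+\bar\lambda$ and $\bar d_y+\bar\mu-\bar\lambda$. A $\kappa$-Lipschitz gradient of a convex function is $1/\kappa$-cocoercive [2], so
$$\|\bar d_x+\bar\lambda\|^2+\|\bar d_y+\bar\mu-\bar\lambda\|^2\le\kappa m .$$
Hence
$$\|\bar\xi\|^2\le3\big(\|\bar\lambda\|^2+\|\bar\mu-\bar\lambda\|^2\big)\le6(\kappa m+\|\bar d\|^2),$$
and (3.10) gives (3.9).

Under $(\mathrm B_\kappa)$ we have $m\ge\|A\bar x\|^2+\delta\|\Delta\bar y\|^2$. Since $\bar d_\xi=(\bar x-\bar y,\bar y-\bar z)$,
$$\|\bar u\|^2\le5\|\bar y\|^2+2\|\bar d\|^2\le12\kappa\big(\|A\bar x\|^2+\delta\|\Delta\bar y\|^2+\|\bar d\|^2\big). \tag{3.12}$$
Now (3.11) gives (3.9). $\square$

We can now strengthen the Fejér inequality.

**Theorem 3.1** *Assume $(\mathrm A_\kappa)$ or $(\mathrm B_\kappa)$. For every run of Algorithm 2.1, every $k$ and every $w^*\in\mathcal W^*$,*
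$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\frac1{C\kappa}\sum_{j=k}^\infty\|w^j-\tilde w^j\|^2, \tag{3.13}$$
*and*
$$S_k\le C_1\big(r_k\operatorname{dist}(w^k,\mathcal W^*)+\kappa r_k^2\big). \tag{3.14}$$

*Proof* Fix $j$ and apply Lemma 3.3 with $(p^j,q^j)=(\hat w^j,d^j)$. Put
$$Q=\sum_{k\ge j}\|q^k\|^2<\infty,\qquad \vartheta_k=\|q^k\|^2-\|q^{k+1}\|^2\ge0 .$$
Then $\sum_{k\ge j}\vartheta_k=r_j^2$. Use (3.9) with $(w,d)=(p^{k+1},q^{k+1})$ and $(w',d')=(p^k,q^k)$. By (3.6),
$$\|q^{k+1}\|^2/K\le\ell(p^k)-\ell(p^{k+1})+2\|q^k\|\sqrt{12\kappa K\vartheta_k}.$$
By (3.8), $|\ell(p^k)|\le\|q^k\|\|p^k-w^*\|\to0$. Summing over $k\ge j$ and using the Cauchy-Schwarz inequality, we find
$$Q\le r_j^2+K\ell(\hat w^j)+2r_j\sqrt{12\kappa K^3Q}\le r_j^2+K\ell(\hat w^j)+\tfrac12Q+24\kappa K^3r_j^2 .$$

Next, (3.9) with $(w,d)=(\hat w^j,d^j)$ and $(w',d')=(w^*,0)$ gives
$$\ell(\hat w^j)\le m_j+r_j\sqrt{12\kappa(m_j+r_j^2)}\le2m_j+(1+3\kappa)r_j^2 .$$
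Thus $Q\le C(m_j+\kappa r_j^2)$. By (3.7) and (3.1),
$$S_j\le2K^3r_j^2+4K^6Q\le C_1(m_j+\kappa r_j^2). \tag{3.15}$$

Combining (3.15) with (3.5) and (3.3) proves (3.13). To obtain (3.14), take for $w^*$ the point of $\mathcal W^*$ nearest to $w^j$ and use $m_j\le r_j\|w^j-w^*\|$. $\square$

**Theorem 3.2** *Assume $(\mathrm A_\kappa)$ or $(\mathrm B_\kappa)$. Every run of Algorithm 2.1 satisfies, for all $k\ge0$ and $\varepsilon>0$,*
$$S_k\le C_2R^2\Big(\frac1{k+1}+e^{-(k+1)/(C_2\kappa)}\Big), \tag{3.16}$$
$$N(\varepsilon)\le C\Big(\frac R\varepsilon+\kappa\log\Big(1+\frac{R^2}{\kappa\varepsilon^2}\Big)\Big). \tag{3.17}$$
*Moreover, $\sum_k(k+1)r_k^2\le C\kappa R^2$. For each fixed run, $S_k=o(1/k)$ and $N(\varepsilon)=o(1/\varepsilon)$.*

*Proof* For (3.16) we may assume $k\ge1$ and $S_k>0$. Let $i<k$. If $\kappa r_i\le R$, then (3.14) gives $S_i\le2C_1Rr_i$, so
$$\frac1{S_{i+1}}-\frac1{S_i}\ge\frac{r_i^2}{S_i^2}\ge\frac1{4C_1^2R^2}.$$
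If $\kappa r_i>R$, then $S_i\le2C_1\kappa r_i^2$, so $S_{i+1}\le e^{-1/(2C_1\kappa)}S_i$.

One of these two cases occurs for at least $k/2$ indices $i<k$. Since $S_i$ is nonincreasing and $S_0\le KR^2$,
$$S_k\le\max\big\{8C_1^2R^2/k,\ KR^2e^{-k/(4C_1\kappa)}\big\}.$$
This proves (3.16).

Let $N=N(\varepsilon)\ge1$ and $t=R/\varepsilon$. Since $r_k>\varepsilon$ for $k<N$,
$$\tfrac12N\varepsilon^2\le S_{\lfloor N/2\rfloor}\le C_2R^2\big(2/N+e^{-s}\big),\qquad s=\frac N{2C_2\kappa}. \tag{3.18}$$
Hence either $N^2\le8C_2t^2$ or $se^s\le2t^2/\kappa$. In the second case, $e^s-1\le se^s$ gives
$$s\le\log(1+2t^2/\kappa)\le2\log(1+t^2/\kappa).$$
This proves (3.17).

Finally, summing (3.13) and using (3.3) gives $\sum_k(k+1)r_k^2=\sum_kS_k\le C\kappa R^2$. A summable nonincreasing sequence is $o(1/k)$. The first inequality in (3.18) then gives $\varepsilon N(\varepsilon)\to0$. $\square$

The next estimates hold at every iterate, without averaging or selection of a best iterate.

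**Theorem 3.3** *Consider any run of Algorithm 2.1, and let $w^*\in\mathcal W^*$ have primal blocks $(x^*,x^*,x^*)$.*

(a) *Under $(\mathrm A_\kappa)$,*
$$F(\tilde z^k)-F^*\le C(S_k+\kappa r_k^2)=o(1/k).$$

(b) *Under $(\mathrm B_\kappa)$,*
$$E_k:=\|A(\tilde x^k-x^*)\|^2+\delta\|\Delta(\tilde y^k-x^*)\|^2\le C(S_k+\kappa r_k^2)=o(1/k).$$

(c) *Assume either condition, and suppose that $\operatorname{dist}(\hat w^k,\mathcal W^*)\le\nu r_k$ for $k\ge k_0$. Then*
$$S_{k+1}\le\Big(1-\frac1{C(\nu+\kappa)}\Big)S_k\qquad(k\ge k_0).$$

*Proof* By (3.1), $\|\hat w^{j+1}-\hat w^j\|\le2K(r_j+r_{j+1})$. Inequality (3.8) shows that $\mathcal L(\hat w^j)\to F^*$, and also that
$$|\mathcal L(\hat w^k)-F^*|\le2K\sum_{j\ge k}(r_j+r_{j+1})^2\le8KS_k. \tag{3.19}$$

(a) We omit the superscript $k$. We have $\nabla f(\tilde x)=d_x+\hat\lambda$ and $\nabla g(\tilde y)=d_y+\hat\mu-\hat\lambda$. The quadratic upper bounds for $f$ at $\tilde x$ and for $g$ at $\tilde y$ give
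$$F(\tilde z)\le\mathcal L(\hat w)+\langle d_x,\tilde z-\tilde x\rangle+\langle d_y,\tilde z-\tilde y\rangle+\tfrac\kappa2\big(\|\tilde z-\tilde x\|^2+\|\tilde z-\tilde y\|^2\big).$$
Since $\tilde x-\tilde y$ and $\tilde y-\tilde z$ are blocks of $d$, the right side is at most $\mathcal L(\hat w)+C\kappa r_k^2$. Now use (3.19) and $r_k^2\le S_k=o(1/k)$.

(b) Write $\hat w^k=(\hat u,\hat\xi)$ as in Lemma 3.4. By $(\mathrm B_\kappa)$,
$$F^*=\mathcal L(u^*,\hat\xi)\ge\mathcal L(\hat w^k)+\langle d^k_u,u^*-\hat u\rangle+\tfrac12E_k .$$
Using (3.19) and (3.12), we obtain
$$\tfrac12E_k\le8KS_k+r_k\sqrt{12\kappa(E_k+r_k^2)}\le8KS_k+\tfrac14(E_k+r_k^2)+12\kappa r_k^2 .$$
This proves (b).

(c) We have $\operatorname{dist}(w^k,\mathcal W^*)\le(\nu+K)r_k$. Hence (3.14) gives $S_k\le C(\nu+\kappa)(S_k-S_{k+1})$. $\square$

From (3.5) alone, the usual error-bound argument gives the factor $1-1/(C(1+\nu)^2)$; compare [12, Theorem 3]. For fixed $\kappa$, part (c) makes the dependence on $\nu$ linear instead of quadratic.

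**Remark 3.1** Assume $(\mathrm A_\kappa)$ or $(\mathrm B_\kappa)$. If the penalties are constant and $\alpha_k\le2c_0$, then $r_k=o(1/k)$ along the whole sequence.

Indeed, by (2.1) and (3.4), $d^k$ and $w^k-\hat w^k$ are then fixed linear functions of $v$. The proof of $\varphi\ge c_0r^2$ applies to any vector $v$. Applying it to the difference of two consecutive such vectors and using the monotonicity of $T$, we get
$$\alpha_k\langle d^k-d^{k+1},d^k\rangle\ge c_0\|d^k-d^{k+1}\|^2.$$
Thus $r_{k+1}\le r_k$, and $\frac k2r_k^2\le S_{\lfloor k/2\rfloor}=o(1/k)$.

**Remark 3.2** The proofs of (3.14) and of Theorem 3.2 use only the update $w^{k+1}=w^k-\alpha_kd^k$, the properties (3.1), (3.2), (3.8), (3.9), and the fact that $T$ is maximal monotone and has a zero.

Now let $T$ be such an operator arising from any convex-concave function $\mathcal L(u,\xi)$. Inequalities (3.10) and (3.11) still hold. If $\mathcal L$ is $1/\kappa$-strongly convex in $u$, or $1/\kappa$-strongly concave in $\xi$, then $\|\bar u\|^2\le\kappa m$ or $\|\bar\xi\|^2\le\kappa m$, respectively. So (3.9) holds as well.

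On these problems, (3.17) therefore applies to the hybrid proximal extragradient method [8] without enlargements, with steps in a compact subinterval of $(0,\infty)$. Its error criterion $\|\alpha_kd^k-(w^k-\hat w^k)\|\le\theta\|w^k-\hat w^k\|$, $\theta<1$, implies (3.1) and (3.2). The constants then depend on $\theta$ and on the step interval.

## 4 Worst-case examples

We now show that both terms of (3.17) are necessary. The examples use a slow drift and a slow rotation between two nearly parallel subspaces. Both mechanisms are familiar from lower bounds for Douglas-Rachford splitting and ADMM [12, 15]. Here they must work for every choice of the parameters, so the iterates cannot be computed explicitly.

**Theorem 4.1** *There are $c,t_0>0$, depending only on $\tau$ and $\gamma$, with the following property. Let $n\ge3$, $\kappa\ge1$ and $R/\varepsilon\ge t_0$, and select either $(\mathrm A_\kappa)$ or $(\mathrm B_\kappa)$. Then there are a problem* (1.1) *satisfying that condition, with $\mathcal X=\mathbb R^n$, $\delta=0$ and the $\ell_1$ penalty, and a point $w^0$ with $\operatorname{dist}(w^0,\mathcal W^*)\le R$, such that every run of Algorithm 2.1 from $w^0$ satisfies*
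$$N(\varepsilon)\ge c\Big(\frac R\varepsilon+\kappa\log\Big(1+\frac{R^2}{\kappa\varepsilon^2}\Big)\Big).$$

Put $t=R/\varepsilon$ and $N=N(\varepsilon)$, and let $e_1,e_2$ be the first two coordinate vectors. We assume $t\ge8K$. It suffices to attain each of the two terms on a separate example.

**Example 4.1** (Drift) For each condition we give a problem and a point $w^0$, with $\operatorname{dist}(w^0,\mathcal W^*)\le R$, such that:

(i) $T(w^0)$ contains a vector $q^0$ with $\|q^0\|\le4\varepsilon$;

(ii) $\|d\|>\varepsilon$ whenever $d\in T(w)$ and $\|w-w^0\|<R/4$.

For $(\mathrm A_\kappa)$, take $A=0$, $b=0$, $\eta=2\varepsilon$ and $w^0=\frac R2(e_1,e_1,0,e_1,0)$. Then $0\in\mathcal W^*$, and (i) holds with $q^0=(0,0,0,\eta e_1,0)$. In (ii) we have $z_1>0$, so $(d_x+d_y+d_z)_1=2\varepsilon$. Hence $\|d\|\ge2\varepsilon/\sqrt3>\varepsilon$.

For $(\mathrm B_\kappa)$, take $A=\sqrt t\,I$, $b=4\varepsilon\sqrt t\,e_1$, $\eta=R/2$ and $w^0=(4\varepsilon e_1,0,0,0,0)$. Condition $(\mathrm B_1)$ holds because $t\ge1$. The point with
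$$x^*=y^*=z^*=\tfrac72\varepsilon e_1,\qquad \lambda^*=\mu^*=-\tfrac R2e_1$$
is a solution within distance $R$ of $w^0$. Property (i) holds with $q^0=(0,0,4\varepsilon e_1,0,0)$.

Suppose that (ii) fails for this problem at a pair $(w,d)$. Then $|(d_z-\mu)_1|<\eta$, so $z_1=0$ and $x_1\le2\varepsilon$. It follows that
$$(d_x)_1=t(x_1-4\varepsilon)-\lambda_1\le-2R+R/4<-\varepsilon,$$
a contradiction.

In both cases, apply Lemma 3.3 with $j=0$ and $p^0=w^0$. By (3.6), $\|q^k\|\le4\varepsilon$ for all $k$. By (3.7), $\sum_{k<N}r_k^2\le64K^6N\varepsilon^2$. Property (ii) and the Cauchy-Schwarz inequality give
$$R/4\le\|\hat w^N-w^0\|\le K\varepsilon+K\sum_{k<N}r_k\le K\varepsilon+8K^4N\varepsilon .$$
Therefore
$$N\ge t/(64K^4). \tag{4.1}$$

**Example 4.2** (Rotation) Let $0<\omega\le1$ and
$$a=e_1\cos\omega+e_2\sin\omega,\qquad a'=e_2\cos\omega-e_1\sin\omega,\qquad H=\omega^{-2}aa^T+\omega^2(I-aa^T).$$
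Take $A=H^{1/2}$, $\eta=4K^2R$ and $x^*=\eta e_2$. Choose $b$ so that $A^T(Ax^*-b)=-\eta e_2$. Then
$$w^*=(x^*,x^*,-\eta e_2,x^*,-\eta e_2)\in\mathcal W^* .$$
Since $\omega^2I\preceq H\preceq\omega^{-2}I$, both $(\mathrm A_\kappa)$ and $(\mathrm B_\kappa)$ hold when $\kappa\ge\omega^{-2}$. Put
$$U=\{(se_2,se_2,\theta e_1,se_2,\theta e_1):s,\theta\in\mathbb R\},$$
and choose $w^0\in w^*+U$ with $\|w^0-w^*\|=R$.

**Lemma 4.1** *There are $\omega_0\in(0,1]$, $C_3\ge1$ and $C_4$, depending only on $\tau$ and $\gamma$, such that for $\omega\le\omega_0$ every run on Example 4.2 satisfies*
$$r_k^2\ge C_3^{-1}\omega^2R^2e^{-C_4\omega^2k}\qquad(k\ge0).$$

*Proof* *Step 1: reduction to a linear relation.* By Lemma 3.2, $r_k\le\sqrt KR$. Hence
$$\|\hat w^k-w^*\|+r_k\le R+(K+1)\sqrt KR<\eta .$$
It follows that $\tilde z^k_2>0$. For $i\ne2$ it follows that $|(d^k_z-\hat\mu^k)_i|<\eta$, so $\tilde z^k_i=0$.

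Translate the origin to $w^*$. In the new variables $d^k\in T_0(\hat w^k)$, where $T_0$ is the KKT operator for the three functions $\frac12x^THx$, $0$, and the indicator of $\mathbb Re_2$.

*Step 2: the residual controls the distance to $U$.* Let $d\in T_0(w)$ and $r=\|d\|$. Write $z=se_2$ and $\theta=\omega^{-2}a^Tx$. Then $x$ and $y$ equal $se_2+O(r)$. Since $\lambda=Hx-d_x$ and $\mu=\lambda-d_y$, both $\lambda$ and $\mu$ equal $\theta a+O(r+\omega^2|s|)$. The implied constants are absolute.

The relations $\mu_2=(d_z)_2$ and $a^Tx=\omega^2\theta$ now give
$$|\theta|\sin\omega=O(r+\omega^2|s|),\qquad |s|\sin\omega=O(r+\omega^2|\theta|).$$
For small $\omega$ we conclude that $\omega(|s|+|\theta|)=O(r)$. Consequently
$$\operatorname{dist}(w,U)=O(r),\qquad \omega\|w\|=O(r),\qquad \langle d,w\rangle=x^THx\le\omega^2(\theta^2+\|x\|^2)=O(r^2).$$

Apply these estimates to $(\hat w^k,d^k)$ and use (3.1). With $\zeta_k=\operatorname{dist}(w^k,U)$, we obtain
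$$\zeta_k^2\le C_3r_k^2,\qquad \omega^2\|w^k\|^2\le C_3r_k^2,\qquad \|w^{k+1}\|^2\ge\|w^k\|^2-C_3r_k^2. \tag{4.2}$$

*Step 3: the change in the distance to $U$.* Let $\pi=(se_2,se_2,\theta e_1,se_2,\theta e_1)$ now be the projection of $w^k$ on $U$. Obtain $\pi'$ from $\pi$ by replacing its first block with $x'=sa'+\omega^2\theta a$. Since $Hx'=\omega^2sa'+\theta a$,
$$q:=(Hx'-\theta e_1,\ 0,\ x'-se_2,\ 0,\ 0)\in T_0(\pi'),\qquad \|q\|+\|\pi'-\pi\|\le C\omega\|w^k\| .$$
By (3.1) and (4.2), $\|\hat w^k-\pi'\|\le Cr_k$. The monotonicity of $T_0$ gives
$$\langle d^k,\hat w^k-\pi\rangle\ge\langle q,\hat w^k-\pi'\rangle+\langle d^k,\pi'-\pi\rangle\ge-C\omega\|w^k\|r_k .$$
Expand $\|w^{k+1}-\pi\|^2$ and use (3.2). After enlarging $C_3$, we get
$$\zeta_{k+1}^2\le\zeta_k^2-\frac{r_k^2}K+C\omega\|w^k\|r_k\le\zeta_k^2-\frac{r_k^2}{2K}+C_3\omega^2\|w^k\|^2. \tag{4.3}$$

*Step 4: a quantity that decays slowly.* Put $B=2K(C_3+1)$ and $\Phi_k=\|w^k\|^2-B\zeta_k^2$. Reduce $\omega_0$ so that $BC_3\omega_0\le1$. By (4.2) and (4.3),
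$$\Phi_{k+1}\ge\Phi_k+r_k^2-BC_3\omega^2(\Phi_k+B\zeta_k^2)\ge(1-BC_3\omega^2)\Phi_k .$$
Here $\Phi_0=R^2$ and $BC_3\omega^2\le\frac12$. Thus
$$\|w^k\|^2\ge\Phi_k\ge R^2e^{-2BC_3\omega^2k}.$$
The second inequality in (4.2) completes the proof. $\square$

*Proof of Theorem 4.1* If $\kappa\le\omega_0^{-2}$, then $\kappa\log(1+t^2/\kappa)\le\sqrt\kappa\,t\le t/\omega_0$, and (4.1) suffices.

Otherwise, put $C_5=2C_3^2$ and $\kappa'=\min\{\kappa,t^2/C_5\}$. For $t_0$ large enough, $\omega=(\kappa')^{-1/2}$ is at most $\omega_0$. Since $t^2/\kappa'\ge2C_3^2$, Lemma 4.1 gives, on Example 4.2,
$$N\ge\frac{\kappa'}{C_4}\log\frac{t^2}{C_3\kappa'}\ge\frac{\kappa'}{2C_4}\log\Big(1+\frac{t^2}{\kappa'}\Big).$$
If $\kappa'=\kappa$, this is the required second term. If $\kappa'<\kappa$, the right side is a constant multiple of $t^2$, and $t^2\ge\kappa\log(1+t^2/\kappa)$. Choosing whichever of Examples 4.1 and 4.2 gives the larger bound proves the theorem. $\square$

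For $\kappa\ge R^2/\varepsilon^2$ the lower bound has order $R^2/\varepsilon^2$. So the classical estimate cannot be improved uniformly over all problems (1.1), and some dependence on a quantity such as $\kappa$ is unavoidable.

## 5 Conclusions

With a repaired correction step, the hybrid splitting method converges for all closed proper convex blocks having a saddle point, and for arbitrary penalties in a compact subinterval of $(0,\infty)$. Under $(\mathrm A_\kappa)$ or $(\mathrm B_\kappa)$, its Fejér inequality controls the whole tail of squared residuals. For fixed $\tau$ and $\gamma$ and for $R/\varepsilon\ge t_0$, its worst-case number of iterations on either class has exact order
$$\frac R\varepsilon+\kappa\log\Big(1+\frac{R^2}{\kappa\varepsilon^2}\Big).$$
As $\varepsilon\to0$, the leading term depends on the data only through $R$.

We have not optimized the constants in $\tau$ and $\gamma$. The lower bound concerns this method and does not exclude faster accelerated methods. For adaptive steps or varying penalties, the bound of order $1/\varepsilon$ concerns the first iterate that passes the stopping test. Whether the residual is then $O(1/k)$ at every iterate is left open.
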